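# A Characterization of the Hereditary Graph Classes on Which the (1+1)-EA Solves Vertex Cover in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The runtime of the (1+1)-EA for vertex cover has mostly been determined one instance family at a time. This paper characterizes it for every graph class closed under vertex deletion. On such a class the expected optimization time is polynomial from every initial solution if and only if two obstacles are absent. The first consists of bipartite local optima that are isolated by unbounded distances. The second consists of graphs with a unique minimum cover and superpolynomially many second-best covers. If the class is also closed under adding isolated vertices, the same conditions characterize the algorithm with uniform initialization, and the first obstacle alone determines the threshold approximation ratio attainable in expected polynomial time. For classes closed under topological minors the answer is explicit. The expected time is exponential if the class contains one of six graph families, and polynomial otherwise. The underlying theorem holds for every class of pseudo-Boolean functions that take polynomially many values, provided the class is closed under fixing bits. All results concern a single run, without restarts.**

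***Index Terms*—Combinatorial optimization, dichotomy theorem, evolutionary algorithms, hereditary graph classes, runtime analysis, vertex cover.**

## I. Introduction

Which properties of a graph make vertex cover hard for an evolutionary algorithm (EA)? Oliveto, He, and Yao [1] approached this question through four instance families. They also proved that the (1+1)-EA solves all graphs of maximum degree two in expected time $O(n^4)$. Their concluding discussion attributes hardness to traps formed by vertices of large degree.

Examples can exhibit obstacles, but they cannot show that a list of obstacles is complete. An unexamined graph might have long plateaus, narrow passages, or bottlenecks far from the optimum. This paper shows that the list has exactly two entries for *hereditary* classes, that is, classes closed under deleting vertices. Forests and the classes of bipartite, planar, chordal, claw-free, and bounded-degree graphs are all hereditary.

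The first obstacle is a *lock*: a bipartite graph whose smaller side is an isolated local optimum. The second is a large *rim*: many covers that exceed a unique minimum cover by one vertex. Both are defined without reference to a random process. The results are as follows.

1) On a hereditary class, the expected optimization time is polynomial from every initial solution if and only if locks have bounded radius and rims have polynomial size. If the class is closed under adding isolated vertices, this also characterizes uniform initialization (Theorem 2).
2) On a hereditary class closed under adding isolated vertices, the threshold approximation ratio for expected polynomial time equals the limiting ratio between the sides of its locks (Theorem 3). For maximum degree $\Delta\ge2$ it is $\Delta/2$.
3) On a class closed under topological minors, the expected optimization time is either polynomial or exponential, and six explicit families decide which (Theorem 4). For minor-closed classes three families suffice.

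The main step is not specific to vertex cover. Every non-optimal fitness level can be cut into subcubes that each contain exactly one better point. If the algorithm is slow on the level, then one of these subcubes, which has a unique optimum, exhibits one of the two obstacles. This yields a characterization for classes of pseudo-Boolean functions with polynomially many values that are closed under fixing bits (Theorem 1).

Section II gives the definitions and related work. Section III proves the general characterization. Sections IV and V treat exact and approximate vertex cover. Section VI derives the explicit dichotomy, and Section VII concludes.

## II. Preliminaries

### A. The Algorithm and the Vertex Cover Problem

The (1+1)-EA minimizes a function $f:\{0,1\}^n\to\mathbb R$, where $n\ge2$. It creates $y$ from its current point $x$ by flipping each bit independently with probability $1/n$, and it moves to $y$ if $f(y)\le f(x)$. If $x$ and $y$ have Hamming distance $j$, the probability of creating $y$ is

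$$q(x,y)=q(y,x)=n^{-j}(1-1/n)^{n-j}.$$

For $j\ge1$ this lies between $n^{-j}/e$ and $n^{-j}$.

Let $T$ be the number of steps until an optimum is reached. The algorithm is called *efficient* on a class if one polynomial in $n$ bounds $E[T]$ for every member and every initial point. *Uniform initialization* means that the initial point is uniformly random.

A *level* is the set of all points with a given fitness. A *subcube* is obtained by fixing some bits. A point is *between* $x$ and $z$ if it lies in the smallest subcube containing both.

For a graph $G=(V,E)$ with $n$ vertices, a bit string encodes a set $C\subseteq V$. Following [1], [2], its fitness is $|C|$ plus a penalty for each uncovered edge. Any penalty larger than $n$ may be used.

The number of uncovered edges never increases. While it is positive, it decreases with probability at least $1/(en)$ per step. Hence a cover is found in expected time $O(n^3)$, and only covers are accepted afterward.

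Search points will be identified with their complements $I=V\setminus C$. Covers then become independent sets, and the task is to reach the maximum size $\alpha(G)$. The size of a minimum cover is denoted by OPT. The set of neighbors of the vertices in $X$ is denoted by $N(X)$.

### B. The Two Obstacles

*Definition 1 (Rim):* A function of at least one bit is *pointed* if it has a unique optimum $z$. Its *rim* $R$ is the set of points with the second-best value. Its *isolation* is the largest distance from a point of $R$ to the nearest other point of $R\cup\{z\}$.

A graph is *pointed* if it has a unique minimum cover. Its rim then consists of the independent sets of size $\alpha(G)-1$.

*Definition 2 (Lock):* Let $r\ge1$. An *$r$-lock* is a bipartite graph with sides $A$ and $B$ such that $|A|>|B|$ and

$$|N(X)|>|X|\quad\text{for all }X\subseteq A\text{ with }1\le|X|\le r .$$

Its *ratio* is $|A|/|B|$.

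The complete bipartite graph with $|A|>|B|>r$ is an $r$-lock. There are also $r$-locks of maximum degree three for every $r$.

### C. Related Work

Friedrich *et al.* [3] showed that complete bipartite graphs force bad approximations in expected polynomial time, and [1] showed that restarts repair this example. Baguley *et al.* [4] proved that the bound $O(n^4)$ is tight on paths for a suitable start. Witt [5] gave a tree of maximum degree three on which an iterated local search fails. Positive results are known for edge-based representations [6], for multiobjective algorithms [7], and for random planted covers [8].

For the related problem of maximum matching, Giel and Wegener found both easy and exponentially hard families [9]. They also proved a polynomial bound for randomized local search on trees [10]. Chen *et al.* [11] proved lower bounds for the Metropolis process on independent sets, including on trees. He and Yao [12] gave general conditions for easiness and hardness in terms of the underlying Markov chain. I am not aware of an earlier combinatorial condition that is necessary and sufficient for all hereditary classes.

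Several ideas used below come from elsewhere.

- The proof of Lemma 1 uses the path method for eigenvalue bounds [13], [14].
- The importance of the number of near-optimal solutions goes back to the work of Jerrum and Sinclair on matchings [13].
- Recursive partition into subcubes is a classical enumeration device [15].
- The bipartite graphs in Section VI are the minimal augmenting graphs of the independent set literature. Dabrowski *et al.* [16] showed that large ones contain a long path, a large complete bipartite graph, or a large spider.
- Bounding local optima through small exchanges is standard in local search [17], [18]. The ratio $\Delta/2$ parallels the set packing bound of [17].

## III. Fitness Functions Closed Under Fixing Bits

This section proves the characterization in its general form. A function obtained by fixing bits is regarded as a function of the remaining bits.

*Theorem 1:* Let $\mathcal F$ be a class of pseudo-Boolean functions that is closed under fixing bits. Suppose that the number of values taken by a member is bounded by a polynomial in its number of bits. Then the (1+1)-EA is efficient on $\mathcal F$ if and only if the pointed members of $\mathcal F$ have rims of polynomial size and bounded isolation.

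Lemma 1 gives the upper bound and Lemma 2 the lower bound. Lemma 1 assumes nothing about the size of the level or about how its subcubes are connected to each other.

*Lemma 1:* Let $L$ be a non-optimal level, and let $L^+$ be the set of strictly better points. Suppose that every subcube containing exactly one point $z$ of $L^+$ has the following properties.

1) It contains at most $m$ points of $L$.
2) For each of its points $x\in L$, there is a point $y\in L\cup\{z\}$ between $x$ and $z$ whose distance from $x$ is at least 1 and at most $d$.

Then, from any point of $L$, the expected time to leave $L$ is $O(mn^{d+2})$.

*Proof:* Start with the whole cube. While some part contains two points of $L^+$, split it on a bit in which they differ. Both halves retain a point of $L^+$. The result is a partition into subcubes, called *cells*, each containing exactly one point of $L^+$.

Let $Q$ be the transition matrix of the algorithm restricted to $L$, including the probabilities of staying put. It is nonnegative and symmetric. Take $\varphi:L\to\mathbb R$ and set $\varphi=0$ on $L^+$. Then

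$$\langle\varphi,(\mathrm{Id}-Q)\varphi\rangle=\sum_{\{x,y\}\subseteq L\cup L^+}q(x,y)\,(\varphi(x)-\varphi(y))^2 .\tag{1}$$

For a cell $K$, let $\mathcal E_K$ be the contribution to (1) of the pairs inside $K$.

Let $z$ be the point of $L^+$ in $K$, and let $x\in L\cap K$. Repeated use of property 2) gives a path $x=x_0,\dots,x_t=z$ in $K$ whose points other than $z$ lie in $L$. Each step flips at most $d$ bits and comes strictly closer to $z$, so $t\le n$. By the Cauchy–Schwarz inequality,

$$\varphi(x)^2\le n\sum_{i<t}(\varphi(x_i)-\varphi(x_{i+1}))^2\le e\,n^{d+1}\mathcal E_K .$$

Now sum over the at most $m$ points of $L\cap K$, and then over the disjoint cells. With $\Lambda=e\,m\,n^{d+1}$ this gives

$$\|\varphi\|^2\le\Lambda\,\langle\varphi,(\mathrm{Id}-Q)\varphi\rangle .$$

Thus the largest eigenvalue of $Q$ is at most $1-1/\Lambda$. Since $Q$ is nonnegative and symmetric, this eigenvalue is its operator norm. The probability of still being in $L$ after $t$ steps from $x$ is therefore

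$$(Q^t\mathbf 1)(x)\le\sqrt{|L|}\;e^{-t/\Lambda}\le2^{n/2}e^{-t/\Lambda}.$$

Bounding the first $\lceil n\Lambda\rceil$ terms by 1 and summing the rest gives expected time $O(n\Lambda)$. ■

*Lemma 2:* Let $f$ be a pointed function of $n\ge2$ bits with rim size $M$ and isolation $d$. Then some initial point has $E[T]\ge\max\{M,n^{d/2}\}$.

*Proof:* Let $z$ be the optimum and $Q$ the transition matrix restricted to the rim $R$. For $x\in R$, let $\tau(x)$ be the expected optimization time from $x$, and put $\tau^*=\max\tau$.

We have $\tau=\mathbf 1+Q\tau$. By symmetry, column $y$ of $Q$ sums to $1-q(y,z)$. Summing the equations over $R$ gives Kac's identity

$$\sum_{y\in R}q(y,z)\,\tau(y)=M .$$

As $\sum_y q(y,z)\le1$, it follows that $\tau^*\ge M$.

From a rim point attaining the isolation, exactly $M$ other points are acceptable. Each is created with probability at most $n^{-d}$. Hence $\tau^*\ge n^d/M$. Multiplying the two bounds gives $\tau^*\ge n^{d/2}$. ■

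*Proof of Theorem 1:* If $E[T]\le n^c$ holds throughout $\mathcal F$, Lemma 2 gives $M\le n^c$ and $d\le2c$ for its pointed members with $n\ge2$. A pointed function of one bit has $M=d=1$.

Conversely, suppose that rims are polynomial and that the isolation is at most $d$. Consider a level $L$ of some $f\in\mathcal F$, and a subcube that meets $L$ and contains exactly one better point $z$. On this subcube $f$ is pointed, and its rim consists of the points of $L$. This gives property 1) of Lemma 1 with polynomial $m$. The same argument applied to the smallest subcube containing $x$ and $z$ gives property 2).

Each level is therefore left in expected polynomial time. There are polynomially many levels, and none is entered twice. ■

## IV. Exact Solutions on Hereditary Classes

For vertex cover, subcubes correspond to induced subgraphs and isolated points correspond to locks. The lower bounds can also be transferred to uniform initialization.

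*Theorem 2:* For a hereditary graph class $\mathcal G$, the following are equivalent.

1) The (1+1)-EA is efficient for vertex cover on $\mathcal G$.
2) There is an $r$ such that $\mathcal G$ contains no $r$-lock, and the pointed graphs in $\mathcal G$ have rims of polynomial size.

If $\mathcal G$ is closed under adding isolated vertices, both are equivalent to the following.

3) With uniform initialization, the expected optimization time on $\mathcal G$ is polynomially bounded.

Lemma 3 gives a quantitative upper bound. Lemmas 4 and 5 treat the two obstacles.

*Lemma 3:* Suppose that $G$ has no induced $r$-lock and that its pointed induced subgraphs have rims of size at most $m$. Then $E[T]=O(mn^{2r+3})$ from every initial point.

*Proof:* Let $L$ be the level of independent sets of size $k<\alpha(G)$. Consider a subcube that meets $L$ and contains exactly one larger independent set $J$.

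Let $P$ be the set of vertices that the subcube forces into the independent set. Let $U$ be the subgraph induced by the unfixed vertices that have no neighbor in $P$. The independent sets in the subcube are the unions of $P$ with independent sets of $U$.

Thus $U$ has exactly one independent set with more than $k-|P|\ge0$ vertices. That set has $k-|P|+1$ vertices, since otherwise a subset would be a second one. Hence $U$ is pointed, and its rim corresponds to the points of $L$ in the subcube. There are at most $m$ of these.

Let $I$ be one of them. The induced bipartite graph with sides $A=J\setminus I$ and $B=I\setminus J$ has $|A|>|B|$, and it is not an $r$-lock. So some $X\subseteq A$ with $1\le|X|\le r$ has at most $|X|$ neighbors in $B$.

The set $(I\setminus N(X))\cup X$ is independent, lies between $I$ and $J$, and is no smaller than $I$. It therefore belongs to $L\cup\{J\}$. Its distance from $I$ is between 1 and $2r$.

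Lemma 1 now applies with $d=2r$. At most $n$ levels have to be left after the first cover is found. ■

*Lemma 4:* Let $G$ be a pointed graph with $n\ge2$ vertices and rim size $M$. Then $E[T]\ge M/n^2$ from every non-optimal initial point.

*Proof:* Let $z$ be the optimum, and let $y$ be a rim point that differs from it in one bit. From any point $x\notin\{y,z\}$ a move to $y$ would be accepted, and $q(x,y)\ge q(x,z)/(n-1)$. Consequently, from every non-optimal point, the algorithm visits $y$ before $z$ with probability at least $1/n$.

For rim points $x$ and $x'$, let $g(x,x')=\sum_{t\ge0}Q^t(x,x')$, with $Q$ as in Lemma 2. This is the expected number of steps spent at $x'$ when starting from $x$, and it is symmetric. The expected optimization time from $y$ is therefore

$$\sum_{x\in R}g(y,x)=\sum_{x\in R}g(x,y)\ge\frac Mn .$$

Multiplying by the probability of visiting $y$ proves the lemma. ■

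*Lemma 5:* Let $U$ be an $r$-lock with sides $A$ and $B$ and with $u$ vertices.

1) Every independent set $I\ne B$ of $U$ with $|I|\ge|B|$ contains more than $r$ vertices of $A$.
2) Some induced subgraph of $U$ is a pointed $r$-lock whose larger side is the optimum and whose smaller side lies in the rim.
3) Add $n-u$ isolated vertices to $U$. With uniform initialization, the expected time to find a cover with fewer than $|A|$ vertices is $\Omega(n^{r+1})$, with a constant depending on $U$.

*Proof:* 1) The set $X=I\cap A$ is nonempty, and $|B|\le|I|\le|B|-|N(X)|+|X|$. Hence $|N(X)|\le|X|$, which forces $|X|>r$.

2) Choose an inclusion-minimal $X\subseteq A$ with $|N(X)|<|X|$. Minimality gives $|N(X)|=|X|-1$. The subgraph induced by $X\cup N(X)$ is an $r$-lock. An independent set of this subgraph that meets $X$ in a proper subset $Y$ has at most $|Y|+|N(X)|-|N(Y)|\le|N(X)|$ vertices. So $X$ is the unique optimum, and $N(X)$ is in the rim.

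3) With probability $2^{-u}$, the initial set meets $U$ exactly in $B$. While this remains true, the cover has at least $|A|$ vertices. Moreover, the number $Z$ of isolated vertices in the cover cannot increase.

By part 1), an accepted step that changes the set on $U$ is of one of two types.

- Type (a) flips more than $r$ bits of $U$. Its probability is at most $2^un^{-r-1}$.
- Type (b) shrinks the independent set on $U$ and compensates by adding an isolated vertex to it. Its probability is at most $(u/n)(Z/n)$.

A step that decreases $Z$ and leaves $U$ unchanged has probability at least $Z/(en)$. For each positive value of $Z$, a step of type (b) therefore precedes such a decrease with probability at most $eu/n$.

There are at most $n$ such values. For large $n$, the probability that the first change on $U$ is not of type (b) is thus at least $(1-eu/n)^n\ge c$, where $c>0$ depends only on $u$. A step of type (a) occurs within the first $c\,2^{-u-1}n^{r+1}$ steps with probability at most $c/2$. Hence, with probability at least $2^{-u}c/2$, the set on $U$ equals $B$ throughout these steps. ■

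*Proof of Theorem 2:* Lemma 3 shows that 2) implies 1), and 1) trivially implies 3).

If the rims are not polynomially bounded, Lemma 4 contradicts both 1) and 3), since a uniform initial point is non-optimal with probability at least $1/2$.

Suppose instead that $\mathcal G$ contains an $r$-lock for every $r$. By parts 1) and 2) of Lemma 5, it contains pointed graphs of arbitrarily large isolation, so Lemma 2 contradicts 1). If isolated vertices may be added, part 3) of Lemma 5 contradicts 3). ■

As an illustration, consider line graphs of forests, where independent sets are matchings. In a 1-lock all vertices of $A$ have degree at least two, so some vertex of $B$ has degree at least three. Line graphs contain no induced $K_{1,3}$, so they contain no induced 1-lock.

If a forest has a unique maximum matching, then any matching with one edge fewer differs from it by a single alternating path. That path is determined by its end edges, so $m\le n^2$. Lemma 3 gives expected time $O(n^7)$ for the (1+1)-EA, where $n$ is the number of edges of the forest.

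## V. Approximate Solutions on Hereditary Classes

This section shows that rims have no influence on the approximation threshold. Let $\rho_r(\mathcal G)$ be the supremum of the ratios of the $r$-locks in $\mathcal G$, or 1 if there are none. This quantity is nonincreasing in $r$. Define the *lock ratio*

$$\rho(\mathcal G)=\lim_{r\to\infty}\rho_r(\mathcal G)\in[1,\infty].$$

*Theorem 3:* Let $\mathcal G$ be hereditary and let $\gamma\ge1$ be a constant.

1) If $\gamma>\rho(\mathcal G)$, the (1+1)-EA finds a cover of size at most $\gamma\cdot\mathrm{OPT}$ in expected polynomial time, on every graph in $\mathcal G$ and from every initial point.
2) If $\gamma<\rho(\mathcal G)$ and $\mathcal G$ is closed under adding isolated vertices, the expected time to find such a cover with uniform initialization is not polynomially bounded on $\mathcal G$.

The absence of locks provides only small moves that do not worsen the fitness. The next lemma shows that above the lock ratio there are also small moves that improve it. Call $X\subseteq A$ *improving* if $|N(X)|<|X|$.

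*Lemma 6:* Let $\mathcal G$ be hereditary and let $\gamma>\rho(\mathcal G)$. There is a constant $s$ such that every bipartite graph in $\mathcal G$ with sides satisfying $|A|>\gamma|B|$ has an improving set of size at most $s$.

*Proof:* Choose $r$ and $0<\varepsilon<1$ with $\gamma-2\varepsilon>\rho_r(\mathcal G)$. Put $p=\varepsilon/(4\gamma)$, and choose $D$ such that $\Pr(\mathrm{Bin}(D,p)>r)\ge1/2$. Set

$$s=2r(1+Dr)^{\lceil1/\varepsilon\rceil}.$$

Suppose that there is no improving set of size at most $s$. Then $B$ is nonempty. We construct an induced $r$-lock of ratio greater than $\rho_r(\mathcal G)$, which is a contradiction.

First suppose that at least $\varepsilon|B|$ vertices of $A$ have degree greater than $D$. Form $B'$ by keeping each vertex of $B$ independently with probability $p$. Let $A'$ consist of the vertices of $A$ with more than $r$ neighbors in $B'$. Then

$$E\big[\,|A'|-\gamma|B'|\,\big]\ge\varepsilon|B|/2-\varepsilon|B|/4>0 .$$

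For some outcome, $A'\cup B'$ therefore induces an $r$-lock of ratio greater than $\gamma$.

Otherwise delete the vertices of $A$ of degree greater than $D$. This leaves sides $A_0$ and $B_0=B$ with $|A_0|>(\gamma-\varepsilon)|B|$. We proceed in rounds $i=0,1,\dots$, maintaining that the graph on $A_i\cup B_i$ has no improving set of size at most $s_i=s/(1+Dr)^i$. Write $N_i$ for neighborhoods in this graph.

In round $i$, take a maximal family of disjoint nonempty sets $X\subseteq A_i$ with $|X|\le r$ and $|N_i(X)|\le|X|$. Let $Y_i$ be their union. As long as $s_i\ge2r$, neither a member nor the union of two members is improving. Hence each member satisfies $|N_i(X)|=|X|$, and the members have disjoint neighborhoods. In particular, $|N_i(Y_i)|=|Y_i|$.

If $|Y_i|>\varepsilon|B|$, delete $Y_i$ and $N_i(Y_i)$ to obtain $A_{i+1}$ and $B_{i+1}$. To check the invariant, suppose that $X'\subseteq A_{i+1}$ is improving in the new graph. Add to it every member of the family whose neighborhood meets $N_i(X')$. At most $D|X'|$ members are added. The result is improving in the old graph and has size at most $(1+Dr)|X'|$. Thus $|X'|>s_{i+1}$.

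Each deletion removes more than $\varepsilon|B|$ vertices of $B$. So there are fewer than $1/\varepsilon$ deletions, $s_i\ge2r$ holds throughout, and some round has $|Y_i|\le\varepsilon|B|$. By that time the same number $t$ of vertices has been deleted from $A_0$ and from $B_0$. Since $\gamma-2\varepsilon>1$,

$$|A_i\setminus Y_i|>(\gamma-2\varepsilon)|B|-t\ge(\gamma-2\varepsilon)|B_i| .$$

By maximality of the family, every nonempty $X\subseteq A_i\setminus Y_i$ with $|X|\le r$ satisfies $|N_i(X)|>|X|$. Hence $(A_i\setminus Y_i)\cup B_i$ induces the required lock. ■

*Proof of Theorem 3:* 1) Let $I$ be the current independent set and $J$ a maximum one. Put $A=J\setminus I$ and $B=I\setminus J$, and let $w$ be the number of vertices outside $I\cup J$. The current cover has size $|A|+w$, while $\mathrm{OPT}=|B|+w$.

If the cover is larger than $\gamma\cdot\mathrm{OPT}$, then $|A|>\gamma|B|$. Lemma 6 gives a set $X\subseteq A$ such that $(I\setminus N(X))\cup X$ is a larger independent set at distance at most $2s$. It is created with probability at least $n^{-2s}/e$. At most $n$ improvements are needed, so the expected time is $O(n^{2s+1})$.

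2) For every $r$, the class contains an $r$-lock with $|A|>\gamma|B|$. After isolated vertices are added, $B$ is still a cover. Every cover of size at most $\gamma\cdot\mathrm{OPT}$ therefore has fewer than $|A|$ vertices. Part 3) of Lemma 5 gives expected time $\Omega(n^{r+1})$, and $r$ is arbitrary. ■

*Corollary 1:* For $\Delta\ge2$, the graphs of maximum degree at most $\Delta$ have lock ratio $\Delta/2$.

*Proof:* In a lock, every vertex of $A$ has degree at least two, so $2|A|\le\Delta|B|$. This proves the upper bound and settles $\Delta=2$.

For $\Delta\ge3$, take a $\Delta$-regular graph of girth greater than $r$ [19] and subdivide every edge once. Let $A$ be the new vertices and $B$ the old ones. Any nonempty set of at most $r$ original edges forms a forest, so it has more endpoints than edges. The result is an $r$-lock of ratio $\Delta/2$. ■

In particular, constant degree does not guarantee a quick escape from local optima, contrary to the informal expectation at the end of [1].

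## VI. Classes Closed Under Topological Minors

A class is *closed under topological minors* if, whenever a member contains a subdivision of $H$ as a subgraph, $H$ also belongs to the class. Minor-closed classes have this property, as do the classes defined by a bound on the maximum degree. For such classes both conditions of Theorem 2 can be replaced by a finite list of families.

For $k\ge2$, define the following graphs.

1) The *spider* is the star with $k$ leaves, with every edge subdivided once.
2) The *comb* is a path on $k$ vertices with one leaf attached to each vertex, with every edge then subdivided once.
3) The *diamond chain* is a path $p_0,\dots,p_{4k}$ together with, for each $0\le i<k$, a new vertex adjacent to $p_{4i}$, $p_{4i+1}$, and $p_{4i+2}$.
4) The *figure-eight* consists of two cycles of length $2k$ sharing one vertex.
5) The *dumbbell* consists of two disjoint cycles of length $2k$ joined by a path of length two.
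6) The *theta* consists of two vertices joined by internally disjoint paths of lengths $2$, $2k$, and $2k$.

Each graph has $\Theta(k)$ vertices and is a topological minor of the next graph in its family.

*Theorem 4:* Let $\mathcal G$ be closed under topological minors.

1) If $\mathcal G$ contains all graphs of one of the six families, then on those graphs the (1+1)-EA with uniform initialization has expected optimization time $2^{\Omega(n)}$.
2) Otherwise the (1+1)-EA is efficient on $\mathcal G$.

The first subsection proves part 1). The remaining subsections verify the two conditions of Theorem 2 for part 2).

### A. The Six Families Are Hard

*Lemma 7:* On each of the six families, uniform initialization gives $E[T]=2^{\Omega(n)}$.

*Proof:* A spider or comb is obtained by subdividing every edge of a tree once. Every nonempty set of edges of a tree has more endpoints than edges. Hence the original vertices form the unique maximum independent set.

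Each subtree with at least one edge gives a rim point: take the subdivision vertices of its edges and all original vertices outside it. There are at least $2^k-1$ such subtrees.

In the diamond chain, the unique maximum independent set is $\{p_0,p_2,\dots,p_{4k}\}$. The vertices of odd index form a rim point, and each $p_{4i+1}$ can be replaced by its added neighbor. This gives $2^k$ rim points. Lemma 4 now settles the first three families.

Each of the last three graphs arises by subdividing every edge of a multigraph once. That multigraph has one more edge than vertices, and no cycle shorter than $k$. So the graph is a $(k-1)$-lock whose side $B$ consists of the original vertices.

The algorithm starts at $B$ with probability $2^{-n}$. By Lemma 5, leaving $B$ requires at least $k$ flips, which has probability at most $\binom nk n^{-k}\le1/k!$. Hence $E[T]\ge2^{-n}k!=2^{\Omega(n\log n)}$. ■

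### B. The Structure of Rim Points

Assume from now on that $\mathcal G$ omits a member of each family. Then there is a single $k$ for which it omits all six graphs. In the rest of the proof, implicit constants depend only on $k$.

The following theorem of Lovász [20] will be used twice.

*Fact 1:* Let $S$ be a subset of one side of a bipartite graph, and suppose that $|N(Y)|\ge|Y|+1$ for every nonempty $Y\subseteq S$. Then two edges can be chosen at each vertex of $S$ so that the chosen edges form a forest.

The second part of the next lemma is a weak form of known results on spanning trees with many leaves [21].

*Lemma 8:*

1) There is a constant $h\ge3$ such that no graph in $\mathcal G$ has a connected vertex set $W$ together with $h$ disjoint edges outside $W$, each having an endpoint adjacent to $W$.
2) Let $t\ge3$. A connected simple graph in which every subtree has fewer than $t$ leaves has maximum degree below $t$, and it has fewer than $t^3$ vertices of degree at least three.

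*Proof:* 1) Suppose that such a configuration exists. Attach the $h$ edges to a spanning tree of $W$, and repeatedly remove leaves lying in $W$. The resulting tree has $h$ leaves. Every branch at a vertex of degree at least three contains a path of length two starting at that vertex.

If $h$ is large enough in terms of $k$, one of two cases occurs. Either the tree has a vertex of degree at least $k$, which gives the spider. Or it has a path with $2k$ internal vertices of degree at least three, and using every second one gives a subdivision of the comb. Both are excluded.

2) The degree bound follows by considering stars. Take a maximal set $Z$ of vertices of degree at least three whose pairwise distances are at least three. Their stars are vertex-disjoint and extend to a spanning tree. This tree has at least $|Z|$ leaves, so $|Z|<t$. Every vertex of degree at least three is within distance two of $Z$, and a ball of radius two has at most $t^2$ vertices. ■

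*Lemma 9:* Let $U\in\mathcal G$ be pointed with maximum independent set $J$, and let $I$ be a rim point with $I\not\subseteq J$. Let $H$ be the subgraph induced by $A=J\setminus I$ and $B=I\setminus J$. Then the following hold.

1) $A$ is the set of all neighbors of $B$ in $J$.
2) $H$ has a spanning tree $F$ in which every vertex of $B$ has degree two.
3) $H$ has maximum degree $O(1)$, and only $O(1)$ of its vertices have degree other than two.

*Proof:* Let $Y\subseteq B$ be nonempty. The independent set $(J\setminus N(Y))\cup Y$ differs from $J$, so it is smaller. Thus $Y$ has at least $|Y|+1$ neighbors in $J$. All of them lie in $A$, because $I$ is independent. Since $|A|=|B|+1$, this proves 1).

Fact 1 gives a forest with $2|B|$ edges on the $2|B|+1$ vertices of $H$. It is therefore a spanning tree, which proves 2).

All leaves of $F$ lie in $A$. There are fewer than $h$ of them. Otherwise the edges at the leaves, together with the rest of $F$, would contradict part 1) of Lemma 8.

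Root $F$ at a leaf $v$, and match every vertex of $B$ with its child. Let $H_v$ be the simple graph obtained from $H$ by contracting this matching, and call its vertices *nodes*. Each node contains exactly one vertex of $A$, and every node except $\{v\}$ is an edge of $H$.

A subtree of $H_v$ with at least $h+1$ leaves would contradict part 1) of Lemma 8, with $W$ the union of its internal nodes. By part 2), $H_v$ has bounded degree and $O(1)$ nodes of degree at least three. In particular, $H$ has bounded degree.

Now let $ab$ be an edge of $H$ outside $F$, where $b\in B$ is not adjacent in $F$ to a leaf. Choose the leaf $v$ in the component of $F-b$ that contains $a$. In $H_v$, the node containing $b$ has three distinct neighbors:

- the node containing the parent of $b$;
- the node containing $a$;
- a node containing a grandchild of $b$.

There are fewer than $h$ choices of $v$, so only $O(1)$ vertices $b$ can occur. Fewer than $h$ further vertices of $B$ are adjacent in $F$ to a leaf. As degrees are bounded, $H$ has $O(1)$ edges outside $F$. Since $F$ has $O(1)$ leaves, 3) follows. ■

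### C. Rims Are Small

*Lemma 10:* A pointed graph $U\in\mathcal G$ with $n$ vertices has $n^{O(1)}$ rim points.

*Proof:* Let $J$ be its maximum independent set. Call a vertex outside $J$ a *connector* of the pair $\{a,a'\}$ if its neighbors in $J$ are exactly $a$ and $a'$. Let $\Gamma$ be the simple graph on $J$ whose edges are the pairs that have a connector.

A subtree of $\Gamma$ with at least $h$ leaves, with one connector inserted in each edge, would contradict part 1) of Lemma 8. By part 2), every component of $\Gamma$ has bounded degree and $O(1)$ vertices of degree at least three. Any two vertices of $\Gamma$ are therefore joined by only $O(1)$ paths.

Two connectors of the same pair are adjacent in $U$. Otherwise they could replace that pair in $J$, giving a second maximum independent set. Thus a pair and two of its connectors form a diamond.

Suppose that a path of $\Gamma$ had $2k$ edges with more than one connector. Use two connectors on the first, third, and subsequent odd-numbered ones of these $2k$ edges, and one connector on every other edge of the path. The result contains a subdivision of the diamond chain, which is excluded.

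Hence every path of $\Gamma$ has fewer than $2k$ edges at which there is a choice of connector. There are consequently $O(n^{2k+2})$ ways to choose a path of $\Gamma$ together with a connector for each of its edges.

At most $n$ rim points are subsets of $J$. By Lemma 9, any other rim point is determined by its set $B$. The vertices of $B$ that have degree two in $H$ are connectors, and there are only $O(1)$ others. Deleting those others from $F$ leaves $O(1)$ trees with $O(1)$ leaves each. These trees split into $O(1)$ paths of $\Gamma$ with chosen connectors.

So $B$ is specified by $O(1)$ vertices and $O(1)$ such paths, which leaves $n^{O(1)}$ possibilities. ■

### D. Locks Have Bounded Radius

*Lemma 11:* If $r$ is large enough in terms of $k$, then $\mathcal G$ contains no $r$-lock.

*Proof:* Suppose that it contains one. By part 2) of Lemma 5 and by Lemma 9, it contains a connected $r$-lock $H$ with $|A|=|B|+1$, bounded degree, and $O(1)$ vertices of degree other than two. These bounds do not depend on $r$. Every vertex of $A$ has degree at least two.

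Let $A'$ be the set of vertices of $A$ within distance $2k$ of a vertex of degree at least three. Its size is $O(1)$, so we may assume that $r\ge|A'|$. The lock condition then allows Fact 1 to be applied to $A'$.

Keep the two chosen edges at each vertex of $A'$. Keep both edges at each vertex of $A\setminus A'$, all of which have degree two. The resulting subgraph is obtained by subdividing every edge of a multigraph $K$ once. This multigraph has vertex set $B$ and $|B|+1$ edges.

The edges chosen at $A'$ form a forest, so every cycle of the subgraph contains a vertex of $A\setminus A'$. The cycle also contains a vertex of degree at least three in $H$. Otherwise the connected graph $H$ would be this cycle, contradicting $|A|\ne|B|$. These two vertices are at distance greater than $2k$, so the cycle has length greater than $4k$. Thus every cycle of $K$ has length greater than $2k$.

Some component of $K$ has more edges than vertices. It therefore contains one of three configurations:

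- two cycles sharing exactly one vertex;
- two disjoint cycles joined by a path;
- three internally disjoint paths with the same two ends.

In the last case, at least two of the paths have length greater than $k$. Subdividing the edges doubles all lengths. Hence $H$ contains a subdivision of the figure-eight, the dumbbell, or the theta, all of which are excluded. ■

*Proof of Theorem 4:* Part 1) is Lemma 7. A class closed under topological minors is hereditary, so part 2) follows from Lemmas 10 and 11 and Theorem 2. ■

*Corollary 2:* The (1+1)-EA is efficient on a minor-closed class if and only if the class omits some spider, some diamond chain, and some figure-eight.

*Proof:* Contracting the central path of a comb gives a spider. Contracting the path of length two in a dumbbell or a theta gives a figure-eight. Now apply Theorem 4. ■

Theorem 4 recovers the polynomial bound of [1] for maximum degree two, although not its exponent. It also gives polynomial bounds for caterpillar forests and for graphs with a vertex cover of bounded size. Forests of maximum degree three contain all combs and therefore fall on the exponential side.

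## VII. Conclusion

On hereditary graph classes, the (1+1)-EA can fail to be efficient for only two reasons. It may need to flip unboundedly many bits at once, or a unique optimum may be hidden among too many second-best solutions. Any other cause of slowness forces one of these two to appear in induced subgraphs.

If the class is also closed under adding isolated vertices, uniform initialization does not enlarge the range of tractable classes. In that case the first obstacle alone sets the approximation threshold.

The results have three limitations.

1) The characterization concerns whole hereditary classes. An individual instance family can be easy even though some of its induced subgraphs are hard.
2) The exponents in the upper bounds have not been optimized, and Theorem 3 does not decide the boundary case $\gamma=\rho(\mathcal G)$.
3) The lower bounds concern the expected time of a single run. As [1] shows, restarts can succeed where this expectation is exponential. Characterizing the hereditary classes on which restarts give polynomial time remains open.
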